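\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{pr}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bstar}{\Theta^{\star}}
\newcommand{\bhat}{\widehat{\Theta}}
\newcommand{\bbar}{\overline{\Theta}}
\newcommand{\Gh}{\widehat{\Gamma}}
\newcommand{\sn}[1]{\|#1\|_{\psi_2}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Exact Lasso Guarantees for Time Series Estimation under\\ Subgaussian Tails and Polynomial $\beta$-Mixing}
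\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wong, Li and Tewari proved that the lasso consistently estimates an $s$-sparse best linear predictor from a stationary, geometrically $\beta$-mixing time series with subgaussian marginals. Their guarantee needs $T\gtrsim(s\log p)^2$ observations and loses a power of $T$ in the rate. We determine the worst-case error in this problem, including its constant, and assume only that the mixing coefficients are $O(l^{-r})$ for some $r>1$. For one response and $s=o(p)$, the squared error is $(2+o(1))\sigma^2s\log(p/s)/(\kappa^2T)$ whenever this quantity tends to zero, and no estimator does better. Here $\sigma^2$ bounds the long-run variances of the scores and $\kappa$ bounds the eigenvalues of the design from below. The result extends to $q$ responses under a growth condition on $\log q$, which is sharp for every mixing rate that we cover. We also show that the lasso stays within distance of order $\sqrt{s/T}$ of a deterministic matrix. The main tool is a nonasymptotic Gaussian tail bound for sums of products of $\beta$-mixing variables. It holds outside an exceptional event that depends on only one of the two factors.
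\end{abstract}

\tableofcontents

\section{Introduction}

For independent Gaussian data, the worst-case behavior of the lasso is known precisely. With $p$ isotropic regressors, sparsity $s=o(p)$ and noise variance $\sigma^2$, its squared error is $(2+o(1))\sigma^2s\log(p/s)/T$ once $T\gg s\log(p/s)$, and this is the minimax value \cite{SC,Bellec,Guo}. Much less is known for time series, especially when no parametric model generates the data.

The basic time series problem is to forecast a vector $Y_t\in\R^q$ linearly from a vector $X_t\in\R^p$ of lagged observations. If the series is a vector autoregression (VAR), the best coefficient matrix $\bstar$ consists of the transition matrices. If it is not, the residuals can be serially correlated and can depend on the regressors. Wong, Li and Tewari \cite{WLT16} treated this general case under stationarity, subgaussian marginals and geometric $\beta$-mixing. For a free parameter $\xi\in(0,1)$, their main result gives
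\[
\|\bhat-\bstar\|_F^2\lesssim\frac{s\log(pq)}{T^{1-\xi}}
\qquad\text{if}\qquad
T\gtrsim(s\log p)^2+(\log pq)^{\max\{1/\xi,\,1/(1-\xi)\}} .
\]
Their companion paper \cite{WLT20} removes the factor $T^\xi$, but still needs a sample size at least quadratic in $s\log p$.

We show that the exact theory for independent Gaussian data carries over to this setting, even when the mixing coefficients decay only like $l^{-r}$ with $r>1$. Let $k$ bound the number of nonzero entries in a column of $\bstar$, and let $\ell_T$ be the first lag $l$ at which the assumed bound on the mixing coefficients is at most $l/T$. If
\begin{equation}\label{eq:regime}
s=o(pq),\qquad k\log(pq/s)=o(T),\qquad \ell_T^2\log(eq)=o(T),
\end{equation}
then a suitably tuned lasso satisfies
\begin{equation}\label{eq:headline}
\|\bhat-\bstar\|_F^2\le(2+o_P(1))\,\frac{\sigma^2\,s\log(pq/s)}{\kappa^2\,T}.
\end{equation}
Here $\sigma^2$ bounds the long-run variances of the products of regressors and residuals, and $\kappa\le\lambda_{\min}(\E X_tX_t')$. No estimator improves the constant $2$ in the worst case.

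For one response, the last condition in \eqref{eq:regime} holds automatically, and the second is necessary for consistency even with independent data. In particular, polynomial mixing allows $p=e^{o(T)}$ regressors. The number of responses behaves differently. If $\ell_T^2\log q\gg T$, the lasso can miss even the rate in \eqref{eq:headline}, however its penalty is chosen.

\subsection{Overview of the Paper}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states a concentration inequality (Lemma~\ref{lm:conc}), a restricted eigenvalue bound and a deviation bound (Propositions~\ref{pr:RE} and~\ref{pr:DB}). These lead to the finite sample guarantee, Theorem~\ref{thm:main}. Theorem~\ref{thm:minimax} contains \eqref{eq:headline} and the two lower bounds. Section~\ref{sec:ex} gives examples. The proofs are in the appendices.

\subsection{Related Work on High Dimensional Time Series}

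The closest results are those of \cite{WLT16,WLT20}. Roy, Balasubramanian and Erdogdu \cite{Roy} extend the small-ball method to exponentially $\beta$-mixing data. Basu and Michailidis \cite{BM} obtain a sample size linear in $s$ for stable Gaussian processes, as does \cite{WLT20} for $\alpha$-mixing Gaussian processes. Bounds under functional dependence, $\tau$-mixing and near-epoch dependence appear in \cite{WuWu,HanTsay,Babii,Adamek}. Those four papers allow heavier tails, and their assumptions are not comparable with ours. None of the papers above identifies the minimax constant. Ziemann et al.\ \cite{Ziemann} combine blocking with Bernstein's inequality to show that, after a burn-in, the leading term for least squares involves a variance and not a mixing time. We use the same observation. Deb and Mukherjee \cite{DebM} show that rates for independent data can survive slow mixing in nonparametric problems.

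For independent Gaussian data, the constant $2$ is due to Su and Cand\`es \cite{SC} for SLOPE. For the lasso see Bellec \cite{Bellec} and Guo et al.\ \cite{Guo}. We borrow from this work, and from \cite{SunZhang}, the idea of letting some scores exceed the penalty level and bounding their total excess. Van de Geer \cite{vdG} compared the lasso with its population version for independent Gaussian designs. Related expansions and instance-wise rates are in \cite{BK,LS}, and \cite{MP} treats linearly dependent designs under a dual feasibility condition.

Our probabilistic arguments also have known ingredients. The couplings are due to Berbee \cite{Berbee} and Goldstein \cite{Goldstein}. Dyadic recursions for stationary sums appear in \cite{PU}. Bounding the expected number of coupling errors goes back to \cite{DMR}, and using bounded functions for lower bounds on quadratic forms is as in \cite{KM}. For independent data, Mendelson \cite{Mendelson} controls a multiplier process outside one exceptional event for the multipliers.

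\section{Preliminaries}\label{sec:prelim}

\paragraph{The Lasso for Dependent Data}
Let $Z_t=(X_t,Y_t)\in\R^p\times\R^q$, $t\in\Z$, be a stationary process observed at $t=1,\dots,T$. Put
\[
\Sigma=\E X_tX_t',\qquad \bstar=\Sigma^{-1}\E X_tY_t',\qquad W_t=Y_t-(\bstar)'X_t .
\]
Then $\E X_tW_t'=0$. No other relation between $X_t$ and $W_t$ is assumed. The matrices $\bX,\bY,\bW$ have rows $X_t',Y_t',W_t'$, and $\Gh=\bX'\bX/T$. The lasso and its deterministic population version are
\[
\bhat_\lambda\in\argmin_{\Theta}\Big\{\frac1T\|\bY-\bX\Theta\|_F^2+\lambda\|\Theta\|_1\Big\},\qquad
\bbar_\lambda=\argmin_{\Theta}\Big\{\E\|Y_t-\Theta'X_t\|^2+\lambda\|\Theta\|_1\Big\}.
\]
Our bounds hold for every minimizer. Both problems separate over the columns of $\Theta$.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The $j$th column of a matrix $M$ is $M_{:j}$. For $\alpha\in\{1,2\}$, let $\|U\|_{\psi_\alpha}=\inf\{K>0:\E\exp(|U/K|^\alpha)\le2\}$.

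\paragraph{The $\beta$-Mixing Condition}
For $l\ge1$, the coefficient $\beta(l)$ is the total variation distance between the joint law of $((Z_t)_{t\le0},(Z_t)_{t\ge l})$ and the product of its two marginals. We use two classical couplings \cite{Berbee,Goldstein}; see also \cite[Chapter 5]{Rio}. Both may require a larger probability space.

\begin{fact}\label{fact:couple}
Let $(Z_t)$ be strictly stationary.
\begin{enumerate}
\item[(a)] Let $I_1,\dots,I_n$ be finite sets of times with $\min I_{i+1}-\max I_i\ge l$. There are independent blocks $Z^*_{I_1},\dots,Z^*_{I_n}$ such that $Z^*_{I_1}=Z_{I_1}$, each $Z^*_{I_i}$ has the law of $Z_{I_i}$, and $\PP(Z^*_{I_i}\ne Z_{I_i})\le\beta(l)$.
\item[(b)] There is a copy $(Z^*_t)_{t\ge1}$ of $(Z_t)_{t\ge1}$, independent of $(Z_t)_{t\le0}$, such that
\[
\PP(Z^*_t\ne Z_t\text{ for some }t\ge l)\le\beta(l)\qquad\text{for all }l\ge1 .
\]
\end{enumerate}
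\end{fact}

\section{Main Results}\label{sec:main}

As in \cite{WLT16}, the guarantees rest on a restricted eigenvalue (RE) condition for $\Gh$ and a deviation bound for the score matrix $\bX'\bW/T$. An exact constant needs sharp forms of both. The curvature must be $(1-\varepsilon)\kappa$. The deviation bound must work at a level that some scores exceed, so it cannot be a bound on their maximum.

\subsection{Assumptions}

\begin{assump}[Sparsity]\label{as:sparse}
$\bstar$ has at most $s$ nonzero entries in total and at most $k$ in each column, where $1\le k\le\min\{s,p\}$ and $s\le kq$.
\end{assump}

\begin{assump}[Stationarity]\label{as:stat}
$(Z_t)$ is strictly stationary and $\lambda_{\min}(\Sigma)\ge\kappa>0$.
\end{assump}

\begin{assump}[Subgaussianity]\label{as:sg}
There are $K_X,K_W>0$ with $\sn{v'X_t}\le K_X\|v\|$ for all $v\in\R^p$ and $\sn{W_{tj}}\le K_W$ for all $j$.
\end{assump}

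\begin{assump}[$\beta$-Mixing]\label{as:beta}
$\beta(l)\le\bar\beta(l)$ for a nonincreasing sequence with $\bar\beta(l)\le\min\{1,(b/l)^r\}$, where $b\ge1$ and $r\in(1,2]$.
\end{assump}

These conditions hold in the setting of \cite{WLT16}. One can take $k=\min\{s,p\}$ and $K_W=\max_j(\sn{Y_{tj}}+K_X\|\bstar_{:j}\|)$. The rate $\bar\beta(l)=e^{-c_\beta l}$ corresponds to $r=2$ and $b=\max\{1,1/c_\beta\}$. The restriction $r\le2$ loses nothing, since $\bar\beta$ may decay faster than its upper bound.

Let $\chi=K_X^2/\kappa\ge1$. Fix an accuracy $\varepsilon\in(0,1)$ and a level $\delta\in(0,1/e]$, and put
\[
u=\log\frac{epq}{s\delta},\qquad w=\log\frac q\delta,\qquad
\ell=\min\{l\ge1:T\bar\beta(l)\le\delta l\}.
\]
Thus $\ell\le\lceil(b^rT/\delta)^{1/(r+1)}\rceil$, and $\ell\le\lceil c_\beta^{-1}\log(T/\delta)\rceil$ under geometric mixing. \emph{Throughout, $c\ge1$ denotes a sufficiently large constant depending only on $r$, and $C$ denotes a quantity of the form $(c\chi/\varepsilon)^c$.} Their values may change from line to line.

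Let $U_t$ and $V_t$ be subgaussian variables obtained by applying fixed measurable functions to $Z_t$. The long-run variance of their product is
\[
\omega(U_tV_t)^2=\sum_{l\in\Z}\Cov(U_0V_0,U_lV_l).
\]
It is at most $cb\sn{U_t}^2\sn{V_t}^2$ (Appendix~\ref{app:facts}). We let $\sigma$ be any number with
\begin{equation}\label{eq:sigma}
\max_{i,j}\,\omega(X_{ti}W_{tj})\le\sigma .
\end{equation}

Under polynomial mixing, sums need not have exponentially small tails. The next lemma recovers Gaussian tails after the removal of an event that does not depend on the factor $U$. A union bound over the regressors therefore pays for this event only once. Call $U_t=f(Z_t)$ \emph{normalized} if $\sn{U_t}\le1$.

\begin{lm}[Concentration outside an Exceptional Event]\label{lm:conc}
Let $(Z_t)$ be strictly stationary and satisfy Assumption~\ref{as:beta}, and let $T\ge Cbw$. On a larger probability space there are an event $E_0$ with $\PP(E_0)\le\delta$ and, for each normalized $V$, an event $E_V$ with $\PP(E_V)\le e^{-w}$, with the following property. For every normalized $U$ and every $0\le x\le T/(Cb)$,
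\[
\PP\bigg(\Big|\frac1T\sum_{t=1}^T(U_tV_t-\E U_tV_t)\Big|>\Big(\omega(U_tV_t)+\varepsilon\sqrt b+C\ell\sqrt{\frac wT}\Big)\sqrt{\frac{2x}T},\ \ E_0^c\cap E_V^c\bigg)\le6e^{-x}.
\]
Here $C$ does not depend on $\chi$.
\end{lm}

\begin{rem}
The proof first replaces the series by independent blocks whose length is of order $\ell+b$. It then halves these blocks repeatedly, using Fact~\ref{fact:couple}(b), until their length is of order $b$. The final blocks give the first term of the bound. A typical cut changes only a few observations, and these changes give the second term. The third term comes from rare cuts that change many observations.
\end{rem}

\subsection{High Probability Restricted Eigenvalue and Deviation Bounds}

\begin{pr}[RE]\label{pr:RE}
Suppose Assumptions~\ref{as:stat}--\ref{as:beta} hold, and let $n\in\{1,\dots,p\}$. If
\[
T\ge C\{bn\log(ep/n)+(b+\ell)\log(1/\delta)\},
\]
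then, with probability at least $1-2\delta$,
\[
v'\Gh v\ge(1-\varepsilon)v'\Sigma v\qquad\text{for all $v$ with }\|v\|_1\le\sqrt n\,\|v\| .
\]
\end{pr}

In the terminology of \cite{WLT16}, this gives the lower RE condition with curvature $(1-\varepsilon)\kappa$ and tolerance $\kappa/n$. The lag $\ell$ does not multiply the dimension term in the sample size.

We state the deviation bound for a general residual $N_t$, because we apply it at both $\bstar$ and $\bbar_\lambda$.

\begin{pr}[Deviation Bound]\label{pr:DB}
Suppose Assumptions~\ref{as:sparse}--\ref{as:beta} hold and $T\ge Cb(ku+w)$. Let $N_t\in\R^q$ be a fixed function of $Z_t$ with $\sn{N_{tj}}\le K_N$ and $\omega(X_{ti}N_{tj})\le\sigma_N$ for all $i,j$. Put $G=T^{-1}\sum_{t=1}^T(X_tN_t'-\E X_tN_t')$, and fix
\begin{equation}\label{eq:zeta}
\zeta\ge\Big\{\sigma_N+K_XK_N\Big(\varepsilon\sqrt b+C\ell\sqrt{\frac wT}\Big)\Big\}\sqrt{\frac{2u}T}.
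\end{equation}
Let $1\le a\le\chi/\varepsilon^2$, and let $J_1,\dots,J_q\subset\{1,\dots,p\}$ be nonrandom sets with $|J_j|\le ak$ and $\sum_j|J_j|\le as$. Define
\[
R_j^2=\sum_{i\in J_j}G_{ij}^2+\sum_{i\notin J_j}(|G_{ij}|-\zeta)_+^2 .
\]
Then, with probability at least $1-22\delta$,
\[
\sum_jR_j^2\le c\,a\,s\,\zeta^2\,\frac{\log(1/\delta)}u
\qquad\text{and}\qquad
\max_jR_j^2\le C\zeta^2\Big(k+\frac wu\Big).
\]
\end{pr}

The first inequality controls the error of the lasso. The second is the reason why the sample size will depend on the column sparsity $k$ and not on $s$.

\subsection{Estimation and Prediction Errors}

\begin{thm}[Lasso Guarantee under Polynomial $\beta$-Mixing]\label{thm:main}
Suppose Assumptions~\ref{as:sparse}--\ref{as:beta} and \eqref{eq:sigma} hold. Let
\begin{equation}\label{eq:T}
T\ge C\{b(ku+w)+\ell\log(1/\delta)\},
\end{equation}
and fix
\begin{equation}\label{eq:lambda}
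\lambda\ge2\nu\sqrt{\frac{2u}T},\qquad\text{where}\quad
\nu=\sigma+K_XK_W\Big(\varepsilon\sqrt b+C\ell\sqrt{\frac wT}\Big).
\end{equation}
\begin{enumerate}
\item[(a)] Put $B=\frac12\lambda\sqrt s\,\big(1+c\sqrt{\log(1/\delta)/u}\,\big)$. With probability at least $1-24\delta$,
\[
\|\bhat_\lambda-\bstar\|_F\le(1+\varepsilon)\frac B\kappa,\qquad
\frac1T\|\bX(\bhat_\lambda-\bstar)\|_F^2\le(1+\varepsilon)\frac{B^2}\kappa .
\]
\item[(b)] If also $\ell^2w\le bT$, then with probability at least $1-24\delta$,
\[
\|\bhat_\lambda-\bbar_\lambda\|_F\le C\,\frac{\lambda\sqrt s}\kappa\sqrt{\frac{\log(1/\delta)}u}.
\]
\end{enumerate}
\end{thm}

\begin{rem}
With equality in \eqref{eq:lambda}, the bound in (b) is $C(\nu/\kappa)\sqrt{s\log(1/\delta)/T}$, with no factor $\log p$. For each individual process, the estimation error thus equals the deterministic number $\|\bbar_\lambda-\bstar\|_F$ up to a term of this size.
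\end{rem}

\begin{rem}
Up to constants, part (a) recovers the estimation rate of \cite{WLT16} throughout the range of that paper. Take $\delta=\frac12(pq)^{-1/2}$ and $\varepsilon=\frac12$. Under geometric mixing, $u,w\lesssim\log(pq)$ and $\ell\lesssim\log(pqT)$. The conditions of \cite{WLT16} give $k\lesssim\sqrt T$ and $\log(pq)\lesssim T^{\min\{\xi,1-\xi\}}$. These imply \eqref{eq:T} and $\nu^2\lesssim T^\xi$.
\end{rem}

\subsection{Optimality}

Fix $K_X,K_W,\kappa,\sigma>0$ and a sequence $\bar\beta$ as in Assumption~\ref{as:beta}. We suppose $3\kappa\le K_X^2$ and $3\sigma^2\le\kappa K_W^2$, so that the independent Gaussian model with parameters $\kappa,\sigma$ is allowed. Let $p,q,s,k$ depend on $T$, and let $\mathcal P_T$ be the class of processes that satisfy Assumptions~\ref{as:sparse}--\ref{as:beta} and \eqref{eq:sigma}. Put
\[
\Psi_T=\frac{2\sigma^2s\log(pq/s)}{\kappa^2T},\qquad
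\ell_T=\min\{l\ge1:T\bar\beta(l)\le l\}.
\]

\begin{thm}[Exact Minimaxity and Its Range]\label{thm:minimax}
Let $T\to\infty$ with $s/(pq)\to0$.
\begin{enumerate}
\item[(i)] For every $\eta>0$, with the infimum taken over all estimators,
\[
\inf_{\widetilde\Theta}\sup_{P\in\mathcal P_T}P\big(\|\widetilde\Theta-\bstar\|_F^2\ge(1-\eta)\Psi_T\big)\to1 .
\]
\end{enumerate}
Suppose in addition that $k\log(pq/s)=o(T)$.
\begin{enumerate}
\item[(ii)] If $\ell_T^2\log(eq)/T\to0$, there is a deterministic $\lambda_T=(2+o(1))\sigma\sqrt{2\log(pq/s)/T}$ such that, for every $\eta>0$,
\[
\sup_{P\in\mathcal P_T}P\big(\|\bhat_{\lambda_T}-\bstar\|_F^2>(1+\eta)\Psi_T\big)\to0 .
\]
\item[(iii)] If $\ell_T^2\log(q)/T\to\infty$, $q\le p$ and $s\le\sqrt q$, there are processes $P_T\in\mathcal P_T$ under which
\[
\inf_{\lambda>0}\|\bhat_\lambda-\bstar\|_F^2\big/\Psi_T\to\infty\quad\text{in probability.}
\]
\end{enumerate}
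\end{thm}

\begin{rem}
The threshold between (ii) and (iii) is $\log q\asymp T/\log^2T$ under geometric mixing. It is $\log q\asymp T^{(\rho-1)/(\rho+1)}$ when $\bar\beta(l)\asymp l^{-\rho}$ with $\rho>1$. We always have $\ell_T^2=o(T)$. Hence, for $q=1$ and $s=o(p)$, the lasso is exactly minimax whenever uniformly consistent estimation is possible.
\end{rem}

\begin{rem}
Minimaxity is meant in probability, as in \cite{SC}. The penalty $\lambda_T$ depends on the parameters of the class, and we do not study data-driven choices. Part (iii) concerns the lasso and does not exclude other estimators.
\end{rem}

\section{Examples}\label{sec:ex}

The claims in this section are verified in Appendix~\ref{app:ex}.

\begin{exmp}[Gaussian VAR]\label{ex:var}
Let $\Xi_t=\bA\Xi_{t-1}+\mathcal E_t$ be stationary, with independent $\mathcal E_t\sim N(0,I_p)$ and $\|\bA\|\le\vartheta$ for a fixed $\vartheta\in(0,1)$. Take $X_t=\Xi_t$ and $Y_t=\Xi_{t+1}$, so that $\bstar=\bA'$. Suppose that $\bA$ has $s=o(p^2)$ nonzero entries, at most $k$ in each row. The mixing scale $b$ now grows like $\log p$, which Theorem~\ref{thm:main} allows. There is a constant $c_\vartheta$ such that, if $T\ge k(\log p)^{c_\vartheta}$, a suitable $\lambda$ gives
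\[
\|\bhat_\lambda-\bA'\|_F^2\le(2+o_P(1))\,\frac{\max_i\Sigma_{ii}}{\lambda_{\min}(\Sigma)^2}\,\frac{s\log(p^2/s)}T .
\]
This covers $T\ll p\le s$, as happens when every series depends on its own past.
\end{exmp}

\begin{exmp}[Nonlinear Series with Persistent Hidden Regimes]\label{ex:regime}
Let $\Xi_t=F(H_t,\mathcal E_t)$, where $F$ is measurable, $(H_t)$ is a stationary hidden process, and the $\mathcal E_t$ are i.i.d.\ and independent of $(H_t)$. Suppose that the $\beta$-mixing coefficients of $(H_t)$ are $O(l^{-\rho})$ with $\rho>1$. Let $X_t$ collect a fixed number $d$ of lags of $\Xi_t$, and let $Y_t$ consist of $q$ coordinates of $\Xi_t$. Such a series is in general neither a VAR nor geometrically mixing. Suppose Assumptions~\ref{as:sparse}--\ref{as:sg} hold with fixed $K_X,K_W,\kappa$. Then \eqref{eq:headline} holds if $s=o(pq)$, $k\log(pq/s)=o(T)$ and $\log q=o(T^{(\rho-1)/(\rho+1)})$.
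\end{exmp}

\appendix

\section{Subgaussian Variables and Long-Run Variances}\label{app:facts}

We use the standard equivalence, up to absolute constants, between bounds on $\psi_\alpha$ norms, tails and moments. We also use $\|UV\|_{\psi_1}\le\sn U\sn V$ \cite[Chapter 2]{Vershynin}. The definition gives $\E U^2\le\sn U^2$ and $\E U^4\le2\sn U^4$.

\begin{fact}\label{fact:max}
If $U$ is normalized, then $\big\|\sup_{l\ge1}l^{-1}\sum_{t=1}^lU_t^2\big\|_{\psi_1}\le c$.
\end{fact}

\begin{proof}
By the maximal ergodic inequality, the $L^n$ norm of the supremum is at most $\frac n{n-1}\|U_1^2\|_{L^n}\le cn$ for every $n\ge2$.
\end{proof}

\begin{fact}\label{fact:var}
Let $U,V$ be normalized, and put $\omega=\omega(U_tV_t)$ and $r'=(r+1)/2$. Under Assumption~\ref{as:beta}, $\omega^2\le cb$ and
\[
\Big|\Var\Big(\sum_{t=1}^nU_tV_t\Big)-n\omega^2\Big|\le c\,b^{r'}n^{2-r'}\qquad(n\ge1).
\]
\end{fact}

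\begin{proof}
Let $\gamma_l=\Cov(U_0V_0,U_lV_l)$. Davydov's inequality \cite[Chapter 1]{Rio} bounds $|\gamma_l|$ by an absolute constant times $\beta(l)^{1-2/y}\|U_0V_0\|_{L^y}^2$, for any $y>2$. Choosing $1-2/y=r'/r$ gives $|\gamma_l|\le c\min\{1,(b/l)^{r'}\}$. Summing over $l$ proves the first claim. The left side of the second is at most $2\sum_{l\ge1}\min\{l,n\}|\gamma_l|$. This has the stated order because $1<r'\le3/2$.
\end{proof}

In particular, $\omega$ is a limit of standard deviations, so it satisfies the triangle inequality.

\section{A Master Lemma}

The following deterministic lemma treats one column. It is a form of the usual optimality argument for the lasso (compare \cite{Bellec,vdG}), written for an arbitrary center $\theta^\circ$. From now on, $\mu=\lambda/2$.

\begin{lm}\label{lm:master}
Let $\hat\theta$ minimize $T^{-1}\|y-\bX\theta\|^2+2\mu\|\theta\|_1$. Let $\theta^\circ\in\R^p$, let $z$ be a subgradient of $\|\cdot\|_1$ at $\theta^\circ$, and let $\eta\in(0,1/4]$. Put $J=\{i:|z_i|>\eta\}$ and
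\[
g=\frac1T\bX'(y-\bX\theta^\circ)-\mu z,\qquad
R^2=\sum_{i\in J}g_i^2+\sum_{i\notin J}\big(|g_i|-(1-2\eta)\mu\big)_+^2 .
\]
Suppose that $\alpha>0$ and $v'\Gh v\ge\alpha\|v\|^2$ whenever $\|v\|_1\le\big(\sqrt{|J|}+R/(\eta\mu)\big)\|v\|$. Then $\Delta=\hat\theta-\theta^\circ$ satisfies $\|\Delta\|\le R/\alpha$ and $\Delta'\Gh\Delta\le R^2/\alpha$.
\end{lm}

\begin{proof}
Optimality gives $\bX'(y-\bX\hat\theta)/T=\mu\hat z$ for a subgradient $\hat z$ at $\hat\theta$. Hence
\[
\Delta'\Gh\Delta=g'\Delta-\mu(\hat z-z)'\Delta .
\]
Each $(\hat z_i-z_i)\Delta_i$ is nonnegative. If $i\notin J$, then $\theta^\circ_i=0$, so $(\hat z_i-z_i)\Delta_i\ge(1-\eta)|\Delta_i|$. By the Cauchy--Schwarz inequality,
\[
\Delta'\Gh\Delta+\eta\mu\|\Delta_{J^c}\|_1\le\sum_{i\in J}g_i\Delta_i+\sum_{i\notin J}\big(|g_i|-(1-2\eta)\mu\big)|\Delta_i|\le R\|\Delta\| .
\]
So $\Delta$ lies in the stated cone, and $\alpha\|\Delta\|^2\le\Delta'\Gh\Delta\le R\|\Delta\|$.
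\end{proof}

\section{Proofs of the Upper Bounds}

\begin{proof}[Proof of Lemma~\ref{lm:conc}]
Write $\xi_t=U_tV_t-\E U_tV_t$ and $\omega=\omega(U_tV_t)$. Let $\eta\in(0,1/2]$; at the end we take $\eta=\varepsilon/c$. Put
\[
\gamma=\frac{r-1}{r+1},\qquad m=\lceil b\eta^{-2/\gamma}\rceil,\qquad A=\lceil\eta^{-2}\rceil,\qquad d=m\lceil\ell/m\rceil,\qquad L=Ad .
\]
Then $(b/m)^{r'-1}\le(b/m)^\gamma\le\eta^2$ and $b\le m\le Cb$. By the condition on $T$, we may assume $m\le T$.

\emph{Step 1: independent blocks.}
Divide $\{1,\dots,T\}$ into alternating long blocks of length $L$ and short blocks of length $d$, starting with a long one. The last block may be incomplete. The short blocks cover at most $T/A$ times. Apply Fact~\ref{fact:couple}(a) separately to the family of long blocks and the family of short blocks. Each family has at most $1+T/(2\ell)$ blocks, separated by lags of at least $\ell$. So the event $E_0$ that some block differs from its copy has probability at most $T\bar\beta(\ell)/\ell\le\delta$. In Steps 2--5 we fix one family and work with its independent copies.

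\emph{Step 2: repeated halving.}
Let $L_h=2^hm$, and let $H$ be the least integer with $L_H\ge L$. The pieces of level $H$ are the blocks of the family. Suppose that the pieces of level $h+1$ are independent, have length at most $L_{h+1}$, and are each distributed as a stretch of $(Z_t)$.

Keep the pieces of length at most $L_h$. Cut every other piece after its first $L_h$ terms, and replace its right part by a copy independent of its left part. For this we use the conditional law of the copy given the piece that is supplied by Fact~\ref{fact:couple}(b), with fresh randomness for each cut. The resulting pieces of level $h$ are again independent and distributed as stretches of $(Z_t)$. There are at most $T/L_h$ cuts at this level, and the triples (left part, right part, copy) for different cuts are independent. The construction does not depend on $U$ or $V$.

The sum of the $\xi_t$ over the family telescopes as
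\[
S_0+\sum_{h=0}^{H-1}\Delta_h .
\]
Here $S_0$ is the sum over the pieces of level $0$. The term $\Delta_h$ is a sum of independent variables $D$, one for each cut at level $h$, where $D$ is the sum over the right part minus the sum over its copy. In particular, $\E D=0$.

\emph{Step 3: the pieces of level $0$.}
All but at most one of them have length $m$, so there are at most $2T/m$. Let $S$ be the sum over a piece of length $n\le m$. Then $\|S\|_{\psi_1}\le cm$, and $\Var S\le n\omega^2+c\eta^2bm$ by Fact~\ref{fact:var}. Let $\theta_0=\eta^2b/(cm^2)$, which is at most $1/(cm)$. For $|\theta|\le\theta_0$, expanding the exponential gives
\[
\E e^{\theta S}\le1+\frac{\theta^2}2\Var S+c|\theta|^3m^3\le\exp\Big\{\frac{\theta^2}2(n\omega^2+c\eta^2bm)\Big\}.
\]
So $\E e^{\theta S_0}\le e^{\theta^2v^2/2}$, where $v^2=T_0\omega^2+c\eta^2bT$ and $T_0$ is the number of times covered by the family. The choice $|\theta|=\sqrt{2x}/v$ is allowed if $2x\le\theta_0^2\eta^2bT$, and hence if $x\le T/(Cb)$. Therefore
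\begin{equation}\label{eq:S0}
\PP\Big(|S_0|>\big(\omega\sqrt{T_0}+c\eta\sqrt{bT}\big)\sqrt{2x}\Big)\le2e^{-x}.
\end{equation}
For the long blocks $T_0\le T$. For the short blocks $\omega\sqrt{T_0}\le c\eta\sqrt{bT}$.

\emph{Step 4: one cut.}
Consider a cut at level $h$, and number the times in its right part $1,2,\dots$. Let $\tau\le L_h$ be the last time at which $Z_t$ differs from its copy $Z_t^*$, with $\tau=0$ if there is none. Since $\PP(\tau\ge l)\le(b/l)^r$,
\[
\E\tau^{r+1}\le(r+1)\sum_{l=1}^{L_h}l^r\,\PP(\tau\ge l)\le3b^rL_h .
\]
Summing over the cuts at level $h$, we get
\begin{equation}\label{eq:vh}
\sum_{\text{cuts}}\|\tau\|_{L^{r+1}}^2\le c\,\frac T{L_h}(b^rL_h)^{2/(r+1)}=c\,v_h^2,\qquad v_h^2:=bT(b/L_h)^\gamma\le2^{-\gamma h}\eta^2bT .
\end{equation}
Let $\bar U^2=\max_ll^{-1}\sum_{t=1}^l\{U_t^2+(U_t^*)^2\}$, with $l$ ranging over the right part, and define $\bar V$ in the same way. Fact~\ref{fact:max} gives $\sn{\bar U},\sn{\bar V}\le c$. The centering constants cancel in $D$, so the Cauchy--Schwarz inequality gives $|D|\le\tau\bar U\bar V$. Apply H\"older's inequality with exponents $(r+1)/2$ and $(r+1)/(r-1)$. For a small $a_0>0$ depending only on $r$, it yields
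\begin{equation}\label{eq:holder}
\E\big[\tau^2\bar V^2e^{a_0\bar V^2}\big]+\E\big[D^2e^{a_0\bar U^2}\big]\le c\,\|\tau\|_{L^{r+1}}^2 .
\end{equation}

\emph{Step 5: one level.}
Let $Q_h=\sum_{\text{cuts}}\tau^2\bar V^2$, which does not depend on $U$. By $e^y\le1+ye^y$, $\tau\le L_h$, \eqref{eq:vh} and \eqref{eq:holder},
\[
\E\exp(a_0Q_h/L_h^2)\le\exp(cv_h^2/L_h^2).
\]
Put $w_h=w+2(H-h)$. By Markov's inequality,
\begin{equation}\label{eq:Qh}
Q_h\le c\,(v_h^2+L_h^2w_h)
\end{equation}
except with probability $e^{-w_h}$. Let $E_V$ be the event that \eqref{eq:Qh} fails for some $h$ in one of the two families. Then $\PP(E_V)\le2e^{-w}/(e^2-1)\le e^{-w}$.

For $\theta\in\R$, put $\varphi=\theta^2\tau^2\bar V^2/(4a_0)$. Then $\theta D-\varphi\le a_0\bar U^2$, and it follows that
\[
e^{\theta D-\varphi}\le1+\theta D+\theta^2D^2e^{a_0\bar U^2}.
\]
Indeed, if $\theta D\le1$ we use $\varphi\ge0$ and $e^y\le1+y+y^2$ for $y\le1$. If $\theta D>1$, the left side is at most $e^{a_0\bar U^2}$. Taking expectations and multiplying over the cuts gives
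\[
\E\exp\big\{\theta\Delta_h-\theta^2Q_h/(4a_0)\big\}\le\exp(c\theta^2v_h^2).
\]
By \eqref{eq:Qh}, $\E[e^{\theta\Delta_h}1_{E_V^c}]\le\exp\{c\theta^2(v_h^2+L_h^2w_h)\}$ for every real $\theta$. Chernoff's bound now gives
\[
\sn{\Delta_h1_{E_V^c}}\le c\,(v_h+L_h\sqrt{w_h}).
\]

\emph{Step 6: summing the levels.}
We have $\sum_hv_h\le c\eta\sqrt{bT}$ and $\sum_hL_h\sqrt{w_h}\le cL\sqrt w$. Moreover,
\[
L\sqrt w\le A\ell\sqrt w+Am\sqrt w\le A\ell\sqrt w+\eta\sqrt{bT},
\]
because $T\ge Cbw$. Let $\Delta$ be the sum of all the $\Delta_h$ from both families. The triangle inequality for the $\psi_2$ norm gives
\[
\PP\Big(|\Delta|>c\big(\eta\sqrt{bT}+A\ell\sqrt w\big)\sqrt x,\ E_V^c\Big)\le2e^{-x}.
\]
Outside $E_0$, the sum $\sum_{t=1}^T\xi_t$ equals $\Delta$ plus the two sums $S_0$. Combine the last bound with \eqref{eq:S0} for both families, and take $\eta=\varepsilon/c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:RE}]
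Let $\mathcal V=\{v:v'\Sigma v=1,\ \|v\|_1\le\sqrt n\|v\|\}$. For $v\in\mathcal V$ we have $\|v\|\le\kappa^{-1/2}$ and $\sn{v'X_t}\le\sqrt\chi$. Put $M=4\chi^2/\varepsilon$ and $\phi(y)=\min\{y^2,M\}$. Since $y^2-\phi(y)\le y^4/M$, we have $\E\phi(v'X_t)\ge1-\varepsilon/2$. For $I\subset\{1,\dots,T\}$, define
\[
F(I)=\sup_{v\in\mathcal V}\Big|\sum_{t\in I}\{\phi(v'X_t)-\E\phi(v'X_t)\}\Big| .
\]
It suffices to show that $F(\{1,\dots,T\})\le\varepsilon T/2$ with probability at least $1-2\delta$.

\emph{Step 1: the mean.}
First consider $T_0$ independent copies $X_t^*$ of $X_1$. The function $\phi$ is $2\sqrt M$-Lipschitz and vanishes at $0$. By symmetrization and contraction \cite[Theorem 4.12]{LT}, the mean of the corresponding supremum is at most
\[
c\sqrt M\;\E\sup_{v\in\mathcal V}\Big|v'\sum_t\epsilon_tX_t^*\Big|\le c\sqrt{M\chi T_0\,n\log(ep/n)},
\]
where the $\epsilon_t$ are independent signs. To see the last inequality, note that $\sqrt\kappa\,\mathcal V$ lies in twice the convex hull of the $n$-sparse unit vectors \cite[Lemma 3.1]{PV}. The supremum over those vectors is at most twice the maximum over a net of size $(5ep/n)^n$. Each unit projection of $\sum_t\epsilon_tX_t^*$ has $\psi_2$ norm at most $cK_X\sqrt{T_0}$.

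Now let $m=\lceil32bM/\varepsilon\rceil\le T$, so that $M\bar\beta(m)\le\varepsilon/32$. Split $I$ into residue classes modulo $m$, each of size at most $2T/m$. Apply Fact~\ref{fact:couple}(a) to the single observations in each class. Every observation that differs from its copy changes the supremum by at most $M$. Hence, for every $I$,
\[
\E F(I)\le MT\bar\beta(m)+c\sqrt{M\chi\,mT\,n\log(ep/n)}\le\varepsilon T/16 .
\]

\emph{Step 2: concentration.}
Divide time into blocks of length $d=\max\{\ell,m\}$, the last possibly shorter. Let $I$ be the union of the odd blocks, or of the even blocks. Let $F^*(I)$ be the supremum computed from the independent blocks of Fact~\ref{fact:couple}(a). Then
\[
\PP(F^*(I)\ne F(I))\le\frac{T\bar\beta(\ell)}{2\ell}\le\frac\delta2,\qquad
\E F^*(I)\le\E F(I)+MT\bar\beta(m)\le\frac{\varepsilon T}8 .
\]
Changing a block changes $F^*(I)$ by at most $M$ times the length of that block. The bounded differences inequality gives
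\[
\PP(F^*(I)>\varepsilon T/4)\le\exp\Big(-\frac{\varepsilon^2T}{32M^2d}\Big)\le\frac\delta2 .
\]
Adding the bounds for the odd and the even blocks completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:DB}]
By scaling, assume $K_X=K_N=1$. Put $\bar\nu=\zeta\sqrt{T/(2u)}$. We will use that $u\ge\max\{2,\log(ep/k)\}$, since $s\le kq$, and that $\log p\le k\log(ep/k)\le ku$.

By Fact~\ref{fact:var}, $\omega(v'X_tN_{tj})^2=v'\Omega_jv$ for a positive semidefinite matrix $\Omega_j$ with $\|\Omega_j\|\le cb$. Let $\sigma_0^2$ be the largest diagonal entry of these matrices, so that $\sigma_0\le\min\{\sigma_N,c\sqrt b\}$.

Apply Lemma~\ref{lm:conc} with accuracy $\eta=\varepsilon/c$, and call its constant $C_0$. Take $V_t=N_{tj}$ for $j=1,\dots,q$. The union $E$ of the exceptional events has probability at most $\delta+qe^{-w}=2\delta$. With $\varrho=\eta\sqrt b+C_0\ell\sqrt{w/T}$, every unit vector $v$ satisfies
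\begin{equation}\label{eq:dir}
\PP\Big(|v'G_{:j}|>\big(\sqrt{v'\Omega_jv}+\varrho\big)\sqrt{2x/T},\ E^c\Big)\le6e^{-x},\qquad0\le x\le T/(C_0b).
\end{equation}
We use \eqref{eq:dir} only for $x$ at most a multiple of $ku+w$, where the multiple is polynomial in $\chi/\varepsilon$. This is allowed by the condition on $T$. If $\eta/\varepsilon$ is small enough and $C\ge2C_0$ in \eqref{eq:zeta}, then
\begin{equation}\label{eq:slack}
(1+\eta)(\sigma_0+\eta\sqrt b+\varrho)\le\bar\nu,\qquad\|\Omega_j\|^{1/2}+\varrho\le c\bar\nu/\varepsilon .
\end{equation}

\emph{Step 1: the sum over columns.}
Let $E'=E\cup\{\|G\|_\infty>\bar\nu\sqrt{2\log(pq/\delta)/T}\}$. By \eqref{eq:dir}, $\PP(E')\le8\delta$, and $\widetilde G=G1_{(E')^c}$ satisfies
\[
\PP(|\widetilde G_{ij}|>y)\le6\exp\{-Ty^2/(2\bar\nu^2)\}\qquad\text{for all }y\ge0 .
\]
So $\sum_j\sum_{i\in J_j}\widetilde G_{ij}^2$ has $\psi_1$ norm at most $cas\bar\nu^2/T$. Except with probability $\delta$, it is at most $cas\bar\nu^2\log(1/\delta)/T$. Also,
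\[
\E\sum_{i,j}(|\widetilde G_{ij}|-\zeta)_+^2\le6pq\int_0^\infty2y\,e^{-T(\zeta^2+y^2)/(2\bar\nu^2)}\,dy=12pq\,e^{-u}\frac{\bar\nu^2}T\le5s\delta\frac{\bar\nu^2}T .
\]
By Markov's inequality, this sum is at most $5s\bar\nu^2/T$ except with probability $\delta$. Since $\bar\nu^2/T=\zeta^2/(2u)$, the first claim follows.

\emph{Step 2: no column has many large entries.}
Let $n=\lceil2k+w/(\eta u)\rceil$. Choose an integer $2\le A\le c/\eta^2$ with $\|\Omega_j\|/A\le\eta^2b$ for all $j$. Suppose that $|G_{ij}|>\zeta$ for all $i$ in a set $I$ of size $An$. Let $y\in\{0,\pm1\}^p$ be supported on $I$ and carry the signs of these entries. Choose a subset $I'\subset I$ of size $n$ uniformly, and put $v=y_{I'}/\sqrt n$. The average of $v'\Omega_jv$ over this choice is
\[
\frac1{An}\sum_{i\in I}(\Omega_j)_{ii}+\frac{n-1}{An(An-1)}\sum_{i\ne i'}y_iy_{i'}(\Omega_j)_{ii'}\le\sigma_0^2+\frac{\|\Omega_j\|}A .
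\]
Let $\mathcal N_j$ be the nonrandom set of vectors $v$ that have exactly $n$ nonzero entries, all equal to $\pm n^{-1/2}$, and satisfy $\sqrt{v'\Omega_jv}\le\sigma_0+\eta\sqrt b$. We have shown that some $v\in\mathcal N_j$ satisfies
\[
v'G_{:j}>\sqrt n\,\zeta=\bar\nu\sqrt{2nu/T}.
\]
Now $|\mathcal N_j|\le(2ep/n)^n\le e^{nu}$. Apply \eqref{eq:dir} and \eqref{eq:slack} with $x=(1+\eta)^2nu\ge nu+w$, and take a union bound over $v$ and $j$. Outside $E$ and a further event of probability at most $6qe^{-w}=6\delta$, every column of $G$ has fewer than $An$ entries larger than $\zeta$ in absolute value. (If $An>p$, this is trivial.)

\emph{Step 3: the maximum over columns.}
Let $n_1=\min\{p,An+\lceil ak\rceil\}\ge k$. Take a $1/2$-net of the unit sphere in each coordinate subspace of dimension $n_1$. Together these nets have at most $(5ep/n_1)^{n_1}\le e^{2n_1u}$ points. Apply \eqref{eq:dir} with $x=2n_1u+w$, and use the second part of \eqref{eq:slack}. Outside $E$ and another event of probability at most $6\delta$,
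\[
\max_j\max_{|I|\le n_1}\sum_{i\in I}G_{ij}^2\le\frac{c\bar\nu^2}{\varepsilon^2}\,\frac{n_1u+w}T\le C\zeta^2\Big(k+\frac wu\Big).
\]
By Step 2, at most $n_1$ indices contribute to $R_j^2$, so the second claim follows. The total failure probability is at most $(8+2+6+6)\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume equality in \eqref{eq:sigma}, so that $\sigma\le cK_XK_W\sqrt b$. We apply both propositions with accuracy $\eta=\varepsilon/c\le1/4$. Let $C_1$ be the resulting constant in \eqref{eq:zeta}. If $\eta/\varepsilon$ is small enough and $C\ge4C_1$ in \eqref{eq:lambda}, then
\begin{equation}\label{eq:room}
\Big\{\sigma+K_XK_W\Big(\eta\sqrt b+C_1\ell\sqrt{\frac wT}\Big)\Big\}\sqrt{\frac{2u}T}\le(1-3\eta)\mu .
\end{equation}
Put $\zeta=(1-2\eta)\mu$, and let $k_j$ be the number of nonzero entries of $\bstar_{:j}$.

(a) By \eqref{eq:room}, Proposition~\ref{pr:DB} applies with $N_t=W_t$, with $a=1$, and with $J_j$ the support of $\bstar_{:j}$. In Lemma~\ref{lm:master}, take $\theta^\circ=\bstar_{:j}$ and $z=\operatorname{sign}(\theta^\circ)$. Then $g=G_{:j}-\mu z$ and $R\le\mu\sqrt{k_j}+R_j$. By the bound on $\max_jR_j$, the cones for all columns lie in $\{\|v\|_1\le\sqrt n\|v\|\}$, where
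\[
n=\min\{p,\lceil C_2(k+w/u)\rceil\}
\]
and $C_2\ge1$ is polynomial in $\chi/\varepsilon$. Since $n\ge k$, we have $n\log(ep/n)\le nu\le2C_2(ku+w)$. So \eqref{eq:T} allows us to apply Proposition~\ref{pr:RE}, and Lemma~\ref{lm:master} holds in every column with $\alpha=(1-\eta)\kappa\ge\kappa/(1+\varepsilon)$. Finally,
\[
\Big(\sum_j(\mu\sqrt{k_j}+R_j)^2\Big)^{1/2}\le\mu\sqrt s+\Big(\sum_jR_j^2\Big)^{1/2}\le B .
\]
Summing over the columns proves (a), with failure probability at most $22\delta+2\delta$.

(b) Let $h_j=(\bbar_\lambda-\bstar)_{:j}$ and $N_{tj}=W_{tj}-h_j'X_t$. Optimality of $\bbar_\lambda$ gives
\[
\E X_tN_{tj}=-\Sigma h_j=\mu z_j
\]
for a subgradient $z_j$ at $(\bbar_\lambda)_{:j}$. Off the support of $\bstar_{:j}$, we have $(z_j)_i(h_j)_i=|(h_j)_i|\ge0$. Hence $h_j'\Sigma h_j=-\mu z_j'h_j\le\mu\sqrt{k_j}\|h_j\|$. Together with $\kappa I\preceq\Sigma\preceq K_X^2I$, this gives
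\[
\|h_j\|\le\frac{\mu\sqrt{k_j}}\kappa,\qquad\|z_j\|^2\le\frac{K_X^2\,h_j'\Sigma h_j}{\mu^2}\le\chi k_j .
\]
So $J_j=\{i:|(z_j)_i|>\eta\}$ has at most $ak_j$ elements, where $a=\chi/\eta^2$. By the triangle inequality and Fact~\ref{fact:var}, we may take
\[
K_N=K_W+K_X\mu\sqrt k/\kappa,\qquad\sigma_N=\sigma+c\chi\mu\sqrt{bk}.
\]
Since $\ell^2w\le bT$, the right side of \eqref{eq:zeta} exceeds the left side of \eqref{eq:room} by at most $(c+C_1)\chi\mu\sqrt{2bku/T}$. By \eqref{eq:T}, this is at most $\eta\mu$. So Proposition~\ref{pr:DB} applies with the same $\zeta$.

Now use Lemma~\ref{lm:master} with $\theta^\circ=(\bbar_\lambda)_{:j}$ and $z=z_j$. This time $g=G_{:j}$ and $R=R_j$. The cone condition is checked as in (a). We obtain
\[
\|\bhat_\lambda-\bbar_\lambda\|_F^2\le\frac4{\kappa^2}\sum_jR_j^2\le C\,\frac{\lambda^2s}{\kappa^2}\,\frac{\log(1/\delta)}u .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(ii)]
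Fix $\varepsilon$ and $\delta$. Since $\bar\beta$ is nonincreasing, $\ell\le\lceil\ell_T/\delta\rceil$. Thus $\ell^2w=o(T)$. Also $u\sim\log(pq/s)\to\infty$ and $ku=o(T)$. It follows that \eqref{eq:T} holds for large $T$, that $\nu\to\sigma+\varepsilon K_XK_W\sqrt b$, and that $\log(1/\delta)/u\to0$.

These quantities depend only on the class $\mathcal P_T$. We can therefore let $\varepsilon$ and $\delta$ tend to zero so slowly that \eqref{eq:T} still holds, $\nu\to\sigma$, $u\sim\log(pq/s)$ and $\log(1/\delta)/u\to0$. Take $\lambda_T=2\nu\sqrt{2u/T}$. Then $B^2/\kappa^2\sim\Psi_T$, and Theorem~\ref{thm:main}(a) gives the claim.
\end{proof}

\section{Proofs of the Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(i)]
We use the standard prior with one nonzero entry per group, as in \cite{SC}. Let all the $X_t\sim N(0,\kappa I_p)$ and $W_t\sim N(0,\sigma^2\kappa^{-1}I_q)$ be independent. A $N(0,v)$ variable has squared $\psi_2$ norm $8v/3$. So this model lies in $\mathcal P_T$ whenever $\bstar$ satisfies Assumption~\ref{as:sparse}.

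Choose $s$ disjoint groups of $M$ matrix positions each, as follows. If $s\le q$, each group consists of $\lfloor q/s\rfloor$ whole columns. If $s>q$, each group consists of $\lfloor p/\lceil s/q\rceil\rfloor$ positions in one column, with at most $\lceil s/q\rceil\le k$ groups per column. In both cases $pq/(4s)\le M\le pq/s$. Fix $\eta\in(0,1)$. Independently in each group, give one uniformly chosen position the value $a>0$, where
\[
a^2=(1-\eta)\frac{2\sigma^2\log M}{\kappa^2T}.
\]
All other entries of $\bstar$ are zero.

Fix an estimator $\widetilde\Theta$ and a group, and condition on the choices in the other groups. Let $P_e$ be the law of the data when position $e=(i,j)$ is chosen, and let $P_0$ be the law when the whole group is zero. Under $P_e$,
\[
\log\frac{dP_e}{dP_0}=\frac{a^2\kappa}{2\sigma^2}\|\bX_{:i}\|^2+\frac{a\kappa}{\sigma^2}\bX_{:i}'\bW_{:j}=(1-\eta+o_P(1))\log M .
\]
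The law of this variable depends neither on $e$ nor on the other groups.

Let $\Lambda$ be the set of positions in the group at which $|\widetilde\Theta|\ge\eta a$. If there are more than $1+\eta^{-2}$ such positions, set $\Lambda=\emptyset$ instead. Splitting according to whether $dP_e/dP_0\le M^{1-\eta/2}$, we get
\[
\frac1M\sum_eP_e(e\in\Lambda)\le o(1)+M^{-\eta/2}\sum_eP_0(e\in\Lambda)\le o(1)+(1+\eta^{-2})M^{-\eta/2}\to0,
\]
uniformly over estimators. If the chosen position is not in $\Lambda$, the squared error in the group is at least $(1-\eta)^2a^2$. By Markov's inequality, with probability tending to one this happens in at least $(1-\eta)s$ groups. The total squared error is then at least $((1-\eta)^4-o(1))\Psi_T$. Since $\eta$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(iii)]
We build a process that occasionally repeats one observation many times. A small penalty then produces errors in many zero columns, and a large penalty shrinks the nonzero columns too much.

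The hypotheses give $\log q\le\log p=o(T)$, so $\ell_T\to\infty$. Since $\ell_T=O(T^{1/(r+1)})$, they also show that $q$ exceeds every fixed power of $T$ for large $T$. Choose integers $L=o(\ell_T)$ with $L^2\log(q)/T\to\infty$. Then $L\to\infty$. Put $\pi=\bar\beta(L)/(2L)$. For large $T$ we have $T\bar\beta(L)\ge T\bar\beta(\ell_T-1)>\ell_T-1$. Hence
\[
T\pi\to\infty,\qquad2L^2\pi=L\bar\beta(L)\to0 .
\]

\emph{Step 1: the process.}
For $a\in\Z$, take independent $I_a\sim\mathrm{Bernoulli}(\pi)$, $x_a\sim N(0,\kappa I_p)$ and $e_a\sim N(0,\sigma^2(2\kappa)^{-1}I_q)$. Let $a(t)$ be the largest $a\in(t-L,t]$ with $I_a=1$, and let $a(t)=t$ if there is none. Put $(X_t,W_t)=(x_{a(t)},e_{a(t)})$ and
\[
\mu_0=\frac{\sigma L\sqrt{\log p\,\log q}}{4T}.
\]
Let $\bstar_{1j}=\mu_0$ for $j\le s$, let all other entries vanish, and put $Y_t=(\bstar)'X_t+W_t$. Assumptions~\ref{as:sparse}--\ref{as:sg} hold.

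By construction, $\beta(l)=0$ for $l\ge L$. If we set $I_a=0$ for all $a\le0$, the process at times $t\ge1$ becomes independent of the original $(Z_t)_{t\le0}$. This modification changes it with probability at most $L\pi$. So $\beta(l)\le2L\pi=\bar\beta(L)\le\bar\beta(l)$ for $l<L$. Next, $\PP(a(0)=a(l))$ is at most $L\pi$ for $0<|l|<L$ and is zero for $|l|\ge L$. Thus
\begin{equation}\label{eq:ties}
\sum_{l\in\Z}\PP(a(0)=a(l))\le1+2L^2\pi\le2
\end{equation}
for large $T$. The long-run variance of $X_{ti}W_{tj}$ is $\sigma^2/2$ times this sum, so the process lies in $\mathcal P_T$. Since $q\le p$, we have $s\mu_0^2/\Psi_T\to\infty$. It remains to bound the squared error below by a constant multiple of $s\mu_0^2$, for all $\mu>0$ at once.

Let $n_a$ be the number of $t\in\{1,\dots,T\}$ with $a(t)=a$. Then
\[
G:=\bX'\bW/T=\frac1T\sum_an_ax_ae_a',
\]
and \eqref{eq:ties} gives $\E\sum_an_a^2\le2T$. The events used below do not depend on $\mu$, and their probabilities tend to one.

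\emph{Step 2: the case $\mu\le\mu_0$.}
Since $T\pi\to\infty$ and $L\pi\to0$, with high probability the first $a\ge1$ with $I_a=1$ is at most $T/2$ and is followed by $L-1$ zeros. Then $n_a=L$. With high probability, the largest coordinate of this $x_a$, say coordinate $i$, is at least $\sqrt{\kappa\log p}$.

Given all the $I_a$ and $x_a$, the entries $G_{ij}$ with $j>s$ are independent centered Gaussians. Their standard deviation is at least $\sigma L\sqrt{(\log p)/2}\,/T$. So each has $|G_{ij}|\ge2\mu_0$ with probability at least
\[
\PP\big(|N(0,1)|\ge\sqrt{(\log q)/2}\,\big)=q^{-1/4+o(1)} .
\]
With high probability, at least $q^{2/3}$ zero columns have this property.

For such a column, the optimality conditions give $|(\Gh\hat\theta)_i|\ge|G_{ij}|-\mu\ge\mu_0$. Also $\|\Gh\|_\infty\le\|\bX\|_\infty^2=O_P(\log(pT))$, so $\|\Gh\|_\infty\le T$ with high probability. Given the $I_a$, merging repeated rows produces a lasso problem with at most $T$ rows $\sqrt{n_a}\,x_a'$, which have a joint density. For such a design, almost surely, the solution is unique and has at most $T$ nonzero entries, for every response and every $\lambda>0$ \cite[Section 2]{Tib}. Hence $\mu_0\le T\|\hat\theta\|_1\le T^{3/2}\|\hat\theta\|$. For large $T$, the total squared error is at least
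\[
q^{2/3}\mu_0^2/T^3\ge\sqrt q\,\mu_0^2\ge s\mu_0^2 .
\]

\emph{Step 3: the case $\mu>\mu_0$.}
Conditioning on the $I_a$ and $e_a$, and using the Gaussian maximal inequality, we get
\[
\E\|G_{:j}\|_\infty\le\sigma\sqrt{2\log(2p)/T}=o(\mu_0).
\]
So with high probability at least $s/2$ of the nonzero columns have $\|G_{:j}\|_\infty\le\mu_0/2$. Conditioning instead on the $I_a$ and on the first coordinates of the $x_a$ gives $\E\max_{i>1}|\Gh_{1i}|\le2\kappa\sqrt{\log(2p)/T}\to0$. Moreover, $\Gh_{11}$ has mean $\kappa$ and variance at most $4\kappa^2/T$. So $\max_i|\Gh_{1i}|\le2\kappa$ with high probability.

Take one of these columns and put $\Delta=\hat\theta-\bstar_{:j}$. The optimality conditions give
\[
0\le\Delta'\Gh\Delta\le\frac\mu2\|\Delta\|_1+\mu|\Delta_1|-\mu\sum_{i>1}|\Delta_i|,
\]
so $\|\Delta\|_1\le4|\Delta_1|$. If $\hat\theta_1=0$, then $|\Delta_1|=\mu_0$. Otherwise $|G_{1j}-(\Gh\Delta)_1|=\mu$, and
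\[
\mu_0/2\le|(\Gh\Delta)_1|\le2\kappa\|\Delta\|_1\le8\kappa|\Delta_1| .
\]
The total squared error is therefore at least $\frac12s\mu_0^2\min\{1,(16\kappa)^{-2}\}$.
\end{proof}

\section{Verification for the Examples}\label{app:ex}

\paragraph{Example~\ref{ex:var}}
We have $I\preceq\Sigma\preceq(1-\vartheta^2)^{-1}I$. So $K_X$, $K_W$ and $\chi$ are bounded in terms of $\vartheta$, with $\kappa=\lambda_{\min}(\Sigma)$. The products $X_{ti}W_{tj}$ are martingale differences, so we can take $\sigma^2=\max_i\Sigma_{ii}\ge1$.

For $n\ge1$, the conditional covariance $\Sigma_n$ of $\Xi_n$ given $\Xi_0$ satisfies $\Sigma_n\succeq I$ and $\Sigma=\Sigma_n+\bA^n\Sigma(\bA^n)'$. The mutual information of $\Xi_0$ and $\Xi_n$ is therefore
\[
\frac12\log\frac{\det\Sigma}{\det\Sigma_n}\le\frac12\operatorname{tr}\big(\bA^n\Sigma(\bA^n)'\big)\le\frac{p\,\vartheta^{2n}}{2(1-\vartheta^2)} .
\]
By the Markov property and Pinsker's inequality, we can take $\bar\beta(l)=\min\{1,\sqrt{p/(1-\vartheta^2)}\,\vartheta^{l-1}\}$. Thus $r=2$, $b=O(\log p)$ and $\ell=O(\log(pT/\delta))$.

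Take $\varepsilon=1/\log p$ and $\delta=1/\log(p^2/s)$. Then $C$ is at most a fixed power of $\log p$. If $c_\vartheta$ is large enough, \eqref{eq:T} holds, $\nu=\sigma+o(1)$, $u\sim\log(p^2/s)$ and $\log(1/\delta)/u\to0$. Now apply Theorem~\ref{thm:main}(a) with equality in \eqref{eq:lambda}.

\paragraph{Example~\ref{ex:regime}}
The process $(H_t,\mathcal E_t)$ has the same $\beta$-mixing coefficients $\beta_H$ as $(H_t)$. The vector $Z_t$ is a function of this process at times $t-d,\dots,t$, so $\beta(l)\le\beta_H(l-d)$ for $l>d$. Hence Assumption~\ref{as:beta} holds with $r=\min\{\rho,2\}$ and a sequence $\bar\beta(l)=O(l^{-\rho})$ that does not depend on $p$ or $q$. It follows that $\ell_T=O(T^{1/(\rho+1)})$, and Theorem~\ref{thm:minimax}(ii) applies.

\end{document}
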